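# Stochastic Proximal Steps with Damped Momentum Attain the Minimax Rate in Regression with Known Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic proximal point methods are usually viewed as stable substitutes for SGD, with the same $1/\sqrt T$ statistical rate. We show that they also attain the faster rates of non-regular models, where the Fisher information is infinite and the loss may take the value $+\infty$. Consider $d$-dimensional linear regression with any known log-concave noise density, and features whose sixth moments are controlled by their second moments. Let $h(\varepsilon)$ be the squared Hellinger distance between the noise and its shift by $\varepsilon$, and let $\kappa$ be the trace condition number of the features. We give a one-pass method, with $O(d)$ memory, that combines sampled proximal steps with feature-damped momentum. Given the problem constants, it reduces the error from $R$ to $\varepsilon$, at any fixed confidence, with
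$$O\big(d/h(\varepsilon)+\sqrt{\kappa d}\,\log^2(R/\varepsilon)\big)$$
samples. We prove that the first term is necessary for every estimator, up to a constant factor. Without momentum, the stochastic proximal point algorithm can lose a factor of order $\kappa$ in this term, whatever its step sizes and averaging. Up to logarithmic factors, the upper and lower bounds extend to well-specified generalized linear models with concave log-likelihood whose information is evenly spread over directions.

## 1. Introduction

**Background.** We observe independent pairs $(a_t,b_t)$, where $a_t\in\mathbb R^d$ and $b_t$ has a known conditional density $p(\cdot\mid\langle a_t,x^\star\rangle)$. The goal is to estimate $x^\star$ in one pass. Let $f_t(x)=-\log p(b_t\mid\langle a_t,x\rangle)$. The stochastic proximal point algorithm (SPPA), also called implicit SGD, iterates
$$x_{t+1}=\operatorname{prox}_{\eta_tf_t}(x_t)=\arg\min_x\Big\{f_t(x)+\tfrac1{2\eta_t}\|x-x_t\|^2\Big\}.\tag{1}$$
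Each step reduces to a scalar problem. We write
$$\Sigma=\mathbb E[aa^\top],\qquad \mu=\lambda_{\min}(\Sigma)>0,\qquad \kappa=\operatorname{tr}\Sigma/\mu\ge d,$$
and measure errors in the norm $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$.

**Stability and Momentum.** Kim, Toulis and Kyrillidis (2022) added heavy-ball momentum to SPPA and called the result SPPAM. In their experiments on linear and Poisson regression, SPPAM is hardly affected by a lack of smoothness or by the condition number. Their guarantee is also free of smoothness. However, it concerns an exact proximal step on a strongly convex *average* loss, followed by additive noise of bounded variance. This leaves two questions about the sampled step (1). What determines its rate when there is no smoothness, strong convexity or gradient variance? And can momentum make that rate independent of the condition number?

**Regular and Non-Regular Models.** In regular models, averaged SPPA and averaged SGD have the same asymptotic law (Asi and Duchi, 2019), and conditioning affects only a transient term. Both questions matter more in non-regular models. With uniform or exponential noise, the error can decay like $1/T$. The information then comes from the edge of the likelihood's support, which the gradient at $x^\star$ does not see.

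**Our Focus and Contributions.** We answer both questions, using a momentum recursion that differs from that of SPPAM.

- Whenever the log-likelihood is concave in the linear predictor, the drift, bias and variance of a sampled proximal step are controlled by Hellinger distances, with universal constants (Lemma 2). For isotropic features of equal norm with evenly spread information, SPPA with a halving schedule is then optimal up to logarithms (Corollary 4).
- For ill-conditioned features, SPPA can lose a factor of order $\kappa$ at leading order (Proposition 1). Damped momentum replaces this factor by an additive term of order $\sqrt{\kappa d}$, up to logarithms (Theorem 5).
- We prove a local minimax lower bound with no logarithmic loss (Theorem 6). For regression with known log-concave noise, under a sixth-moment condition, it matches the leading term of our method up to a constant (Corollary 7).

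## 2. Preliminaries

**Table 1.** Samples needed for error $\varepsilon$ at fixed confidence. Moment constants of the features are suppressed.

| Work | Loss or noise | Memory | Samples |
|---|---|---|---|
| Jain et al. (2018) | squared loss, noise variance $\sigma^2$ | $O(d)$ | $\sigma^2d/\varepsilon^2+\tilde O(\sqrt{\kappa d})$ |
| Chen et al. (2026) | loss curvature within a ratio $\alpha$ | $O(d)$ | leading order $\varepsilon^{-2}$, transient $\tilde O(\sqrt{\alpha\kappa d}+\alpha^2d)$ |
| Yi and Neykov (2021) | uniform noise, standard Gaussian features | all data | $O(d\log d/\varepsilon)$ |
| **This work** | any known log-concave noise | $O(d)$ | $\Theta(d/h(\varepsilon))+\tilde O(\sqrt{\kappa d})$ |

**Stochastic Proximal Point Methods.** Toulis and Airoldi (2017) and Asi and Duchi (2019) established stability and asymptotic normality. Richtárik et al. (2024) dispense with smoothness, but need each sampled loss to be strongly convex, which fails for our losses when $d>1$. With uniform noise, (1) is the reconstruction algorithm of Rangan and Goyal (2001). They and Powell (2010) showed that its error decays essentially like $1/T$ in fixed dimension. Lemma 2 extends this phenomenon to every log-concave likelihood.

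**Momentum in Streaming Regression.** Jain et al. (2018) accelerated least squares. Chen et al. (2026) extended this to smooth, strongly convex prediction losses, with an inner loop that regresses loss derivatives on the features. They allow misspecification and need only fourth moments. We need a correct model and sixth moments, but no curvature bound. Matrix-valued momentum goes back to Leen and Orr (1994); see also Devraj et al. (2019).

**Non-Regular Estimation.** The role of the Hellinger distance is classical (Le Cam, 1973; Ibragimov and Has'minskii, 1981; Birgé, 1983). General constructions such as that of Baraud et al. (2017) are not streaming algorithms. Compton and Valiant (2025) attain Hellinger rates up to logarithms for univariate location, even for unknown symmetric log-concave densities. Yi and Neykov (2021) analyze the Chebyshev estimator for uniform noise, and mention another estimator with a better dependence on $d$ for Gaussian features. By Theorem 6, such a gain is at most logarithmic in the minimax sense.

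**Intuition of Damped Momentum.** We set step sizes through a *scale* $s>0$, and record how far the proximal step moves the linear predictor:
$$\eta_t=s^2/\|a_t\|^2,\qquad g_t=\big\langle a_t,\;x_t-\operatorname{prox}_{\eta_tf_t}(x_t)\big\rangle.\tag{2}$$
If $a_t=0$, the value of $g_t$ is irrelevant. One *stage* of SPPA with damped momentum (SPPA-DM) has parameters $(s,D,N)$. It starts from $q_0=y_0=0$ and repeats $N$ times
$$\begin{aligned}
v_t&=\frac{q_t+\theta y_t}{1+\theta},& r_t&=\langle a_t,v_t\rangle+\frac{g_t}{D},\qquad x_{t+1}=x_t+v_t,\\
q_{t+1}&=v_t-\omega r_ta_t,& y_{t+1}&=(1-\theta)y_t+\theta v_t-\frac\theta\mu r_ta_t .
\end{aligned}\tag{3}$$
A step costs $O(d)$ operations and one scalar proximal problem.

For $\theta=0$, the velocity obeys $v_{t+1}=(I-\omega a_ta_t^\top)v_t-(\omega/D)g_ta_t$. This is a heavy ball driven by proximal displacements, with the scalar momentum parameter replaced by a matrix. Velocity lasts longer in directions where the features are small, which amounts to preconditioning by $\Sigma^{-1}$. Every sample contributes to this damping, even if its proximal step does not move. The sequence $y_t$ speeds up the damping, as in Jain et al. (2018). The residual $r_t$ has the form used by Chen et al. (2026), with $g_t$ in place of a derivative.

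## 3. The Uniform Noise Case

Let $b=\langle a,x^\star\rangle+\xi$, with $\xi$ uniform on $[-1,1]$ and independent of $a$. For every step size, (1) is the projection onto the slab $\{x:|b_t-\langle a_t,x\rangle|\le1\}$. In this model the effect of conditioning never disappears.

**Proposition 1 (SPPA).** *Let $0<\mu\le1/4$, and let $a=(1,\pm\sqrt\mu)$ with equal probabilities, so that $\kappa=1+1/\mu$. Start SPPA at $x_0=x^\star+(0,\mu^{-1/2})$, where $\|x_0-x^\star\|_\Sigma=1$. With probability at least $0.9$, every convex combination $\bar x$ of $x_0,\dots,x_T$ satisfies*
$$\|\bar x-x^\star\|_\Sigma\ge\frac1{10(1+2\mu T)}.$$

Thus SPPA needs $\Omega(\kappa/\varepsilon)$ samples for small $\varepsilon$. On the same problem, SPPA-DM needs $O(1/\varepsilon+\sqrt\kappa\log^2(1/\varepsilon))$ samples, by Corollary 7 below. We next turn to general log-concave likelihoods.

## 4. Theoretical Results

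Proofs are in the supplementary material. The letters $c,C$ denote positive universal constants, and $C_B$ denotes a quantity bounded by a fixed polynomial in $B$.

**Assumption 1.** *For each $\gamma\in\mathbb R$, $p(\cdot\mid\gamma)$ is a probability density with respect to a common measure. For each $b$, the function $\gamma\mapsto-\log p(b\mid\gamma)\in(-\infty,\infty]$ is convex and lower semicontinuous.*

For a feature vector $a$, put $\gamma^\star=\langle a,x^\star\rangle$ and define
$$h_a(w)=\int\Big(\sqrt{p(b\mid\gamma^\star+w)}-\sqrt{p(b\mid\gamma^\star)}\Big)^2db,\qquad H_a(s)=\sup_{|w|\ge s}\frac{s^2}{w^2}\,h_a(w).$$
Both lie in $[0,2]$, however irregular the model is. Our starting point is a bound on a single step.

**Lemma 2.** *There is a universal $C_0\ge1$ such that the following holds under Assumption 1. Fix $x$, $a\ne0$ and $s>0$. Let $u=\langle a,x-x^\star\rangle$, and let $g$ be the displacement (2). With expectations over $b$,*
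$$|\mathbb Eg|\le C_0sH_a(s)(1+|u|/s)^3,\qquad \mathbb Eg^2\le C_0s^2H_a(s)(1+|u|/s)^4,\tag{4}$$
$$u\,\mathbb Eg\ge s|u|\,h_a(s\operatorname{sign}u)-C_0s^2H_a(s),\tag{5}$$
$$\mathbb E(u-g)^2\le u^2-2s|u|\,h_a(s\operatorname{sign}u)+C_0s^2H_a(s).\tag{6}$$

So a proximal step behaves like a test between $\gamma^\star$ and $\gamma^\star\pm s$: its signal and its variance are both governed by the Hellinger distance between these hypotheses. In $d$ dimensions, we need this information to be spread evenly over directions.

**Assumption 2 (at accuracy $\varepsilon$).** *There are $B\ge1$ and a nondecreasing function $\mathcal I:[\varepsilon,\infty)\to(0,2]$ such that, for all $s\ge\varepsilon$ and all $u=\langle a,e\rangle$ with $\|e\|_\Sigma=1$,*
$$\text{(a) }\mathbb Eu^4\le B,\qquad\text{(b) }\mathbb E\big[H_a(s)(1+u^6)\big]\le B\,\mathcal I(s),\qquad\text{(c) }\mathbb E\big[|u|\,h_a(s\operatorname{sign}u)\big]\ge\mathcal I(s)/B.$$

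This assumption is invariant under linear changes of coordinates, so it does not restrict $\kappa$. In linear regression it follows from a sixth-moment condition alone (Section 5).

We first treat SPPA with isotropic features.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\Sigma=I$ and $\|a\|^2=d$. After $N$ steps at a scale $s\ge\varepsilon$, SPPA satisfies*
$$\mathbb E\|x_N-x^\star\|\le\min\Big\{\|x_0-x^\star\|,\ \frac{Bd\,\|x_0-x^\star\|^2}{2s\,\mathcal I(s)N}\Big\}+\tfrac32C_0B^2s.$$

The radius of the neighborhood is set by the scale, while the information $\mathcal I(s)$ sets the time needed to reach it. This permits a schedule that uses neither $\mathcal I$ nor $B$.

**Corollary 4.** *In the setting of Theorem 3, let $\|x_0-x^\star\|\le R$, and let Assumption 2 hold at accuracy $R2^{-J}$. Run $N$ steps of SPPA at each of the scales $R,R/2,\dots,R2^{-J}$, in this order. If $\varepsilon$ is any of these scales and $N\ge C_B(J+2)^4d/\mathcal I(\varepsilon)$, the final error is at most $C_B\varepsilon$ with probability at least $0.9$.*

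Our main theorem allows any covariance. Given $R\ge\|x_0-x^\star\|_\Sigma$ and $\delta\in(0,1)$, put $J=\max\{1,\lceil\log_2(R/\varepsilon)\rceil\}$ and, for $0\le j<J$,
$$\omega=\frac1{8B\operatorname{tr}\Sigma},\qquad\theta=\frac1{8B\sqrt{\kappa d}},\qquad n_j=\frac d{\mathcal I(2^j\varepsilon)}+\sqrt{\kappa d},\qquad\delta_j=\frac{\delta\sqrt{n_j}}{\sum_{k<J}\sqrt{n_k}}.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold. There are constants $K,A\le C_B$, depending only on $B$, with the following property. Run the stages $j=J-1,\dots,0$ of (3), each from the last point of the previous one, with*
$$s=2^j\varepsilon,\qquad D=A\,\mathcal I(s)\,n_j/\delta_j,\qquad N=\lceil8BKA\,n_j/\delta_j\rceil.$$
*Then the last iterate satisfies $\|x-x^\star\|_\Sigma\le K\varepsilon$ with probability at least $1-\delta$. The total number of samples is*
$$T\le\frac{C_B}\delta\Big(\sum_{j<J}\sqrt{n_j}\Big)^2\le\frac{C_BJ^2}\delta\Big(\frac d{\mathcal I(\varepsilon)}+\sqrt{\kappa d}\Big).\tag{7}$$

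The term $d/\mathcal I(\varepsilon)$ is necessary, even with unlimited memory and computation.

**Theorem 6.** *Let Assumptions 1 and 2(b) hold at $x^\star$, and let $T\le c\,d/(B\,\mathcal I(\varepsilon))$. For every estimator $\hat x$ based on $T$ samples, there is a parameter $x$ with $\|x-x^\star\|_\Sigma\le10\varepsilon$ such that*
$$\mathbb P_x\big(\|\hat x-x\|_\Sigma>\varepsilon/2\big)\ge1/4000.$$

**Remark.** Kim et al. (2022) note that an improvement from $\kappa$ to $\sqrt\kappa$ is hard to formulate for proximal methods, whose bounds contain no smoothness constant. Theorem 5 gives such a statement in terms of the conditioning of the features.

**Remark.** The usual forms of Fano's and van Trees' inequalities do not give Theorem 6, since the pairwise Kullback–Leibler divergences and the Fisher information can all be infinite. Our proof instead uses log-concavity of the posterior to bound how far one sample can move the posterior mean.

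## 5. Linear and Poisson Regression

Suppose $b=\langle a,x^\star\rangle+\xi$, where $\xi$ is independent of $a$ and has a known log-concave density $\varphi$. We use the upper semicontinuous version of $\varphi$, and set
$$h(s)=\int\big(\sqrt{\varphi(r)}-\sqrt{\varphi(r-s)}\big)^2dr.$$

**Corollary 7.** *Assume $\mathbb E\langle a,e\rangle^6\le(B/8)\|e\|_\Sigma^6$ for all $e$. Let $\|x_0-x^\star\|_\Sigma\le R$ with $R\ge20\varepsilon$. Given $B,\operatorname{tr}\Sigma,\mu$ and $R$, SPPA-DM attains error $\varepsilon$ with probability at least $1-\delta$ using at most*
$$\frac{C_B}\delta\Big(\frac d{h(\varepsilon)}+\sqrt{\kappa d}\,\log^2\frac R\varepsilon\Big)$$
*samples. For $\delta<1/4000$, every estimator that achieves this guarantee for all such $x^\star$ needs at least $c\,d/(B\,h(\varepsilon))$ samples. The constants do not depend on $\varphi$.*

Once the first term dominates, the classical orders of $h$ give the following optimal errors.

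| Noise of unit scale | Order of $h(\varepsilon)$ | Error after $T$ samples |
|---|---|---|
| Gaussian, Laplace, logistic | $\varepsilon^2$ | $(d/T)^{1/2}$ |
| Semicircle | $\varepsilon^{3/2}$ | $(d/T)^{2/3}$ |
| Uniform, exponential | $\varepsilon$ | $d/T$ |

Assumption 2 also covers models in which the information varies greatly between samples.

**Proposition 8.** *Let $a\sim\mathcal N(0,\Sigma)$, $b\sim\mathrm{Poisson}(e^{\langle a,x^\star\rangle})$ and $\varepsilon\le1/2$. For every $x^\star$, Assumptions 1 and 2 hold with*
$$\mathcal I(s)=\mathbb E\min\big\{1,\ s^2(1+e^{\langle a,x^\star\rangle})\big\},\qquad B=C\log^3(1/\varepsilon).$$

Here $\mathcal I(\varepsilon)\ge\varepsilon^2$, so no factor exponential in the signal strength enters (7). The tuning does require $\mathcal I$ up to a constant factor, and in this model $\mathcal I$ depends on $\|x^\star\|_\Sigma$.

## 6. Conclusion

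For log-concave likelihoods, the sampled proximal step is governed by Hellinger distances. With damped momentum, it gives a one-pass regression method whose leading term is minimax optimal for every known log-concave noise and is independent of the condition number.

Our results assume a well-specified model. The dependence on the confidence is $1/\delta$, and the powers of $B$ are large and not optimized. We leave open whether scalar momentum, as in SPPAM, can achieve the same leading term.

# Supplementary Material

Throughout, $e_t=x_t-x^\star$. We use two standard facts (Prékopa, 1973):

- Marginals of log-concave functions are log-concave.
- *Prékopa–Leindler inequality:* if nonnegative measurable functions satisfy $\sqrt{f_1(z)f_2(z')}\le f_3(\frac{z+z'}2)$ for all $z,z'$, then $\sqrt{\int f_1\int f_2}\le\int f_3$.

## A. Proofs for Section 3

### Proof of Proposition 1

Write the error as $e=(\alpha,\beta/\sqrt\mu)$, so that $\|e\|_\Sigma^2=\alpha^2+\beta^2$. The two features $a_\pm$ give predictor errors $u_\pm=\alpha\pm\beta$. Initially $\beta=1$ and $u_+\ge0\ge u_-$.

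Each slab contains $x^\star$. A step with $a_+$ therefore lowers $u_+$ by some $g\in[0,u_+]$. It also lowers $u_-$, because $\langle a_+,a_-\rangle>0$. Symmetrically, a step with $a_-$ raises $u_-$ by some $|g|\le|u_-|$, and it raises $u_+$. Hence $u_+\ge0\ge u_-$ at all times, and so $|u_\pm|\le2\beta$.

Either step lowers $\beta$ by $\mu|g|/(1+\mu)\le\beta/2$. In particular $0<\beta\le1$. For $|u|\le2$, integration over the noise gives $\mathbb E|g|=u^2/4\le\beta^2$. Thus
$$\mathbb E\Big[\frac1{\beta_{t+1}}-\frac1{\beta_t}\,\Big|\,x_t\Big]\le\frac{2\mu\,\mathbb E[\,|g|\mid x_t]}{\beta_t^2}\le2\mu .$$
So $\mathbb E[1/\beta_T]\le1+2\mu T$. Since $\beta_t$ is nonincreasing, every convex combination of the iterates has error at least $\beta_T$. Markov's inequality completes the proof. ∎

## B. Proofs for Section 4

### Proof of Lemma 2

Let $F(v)=\log p(b\mid\gamma^\star)-\log p(b\mid\gamma^\star+v)$. Almost surely $F$ is closed and convex, with $F(0)=0$. The proximal step is $x\mapsto x-g(u)a/\|a\|^2$, where
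$$u^+=\arg\min_v\Big\{F(v)+\frac{(v-u)^2}{2s^2}\Big\},\qquad g(u)=u-u^+\in s^2\partial F(u^+).$$
For $w>0$, put $F_\pm=F(\pm w)$ and $X_\pm=2(1-e^{-F_\pm/2})$. We have $\mathbb Ee^{-F_\pm/2}=1-h_a(\pm w)/2$ and $\mathbb Ee^{-F_\pm}\le1$. Therefore
$$X_\pm\le\min\{F_\pm,2\},\qquad\mathbb EX_\pm=h_a(\pm w),\qquad\mathbb EX_\pm^2\le4h_a(\pm w).\tag{8}$$
By convexity and $F(0)=0$,
$$u^+\ge w\quad\Longrightarrow\quad g(u)\ge s^2F(u^+)/u^+\ge s^2F_+/w\ge s^2X_+/w.\tag{9}$$

*Proof of (4).* Take $w=\max\{s,4|u|\}$ and $Z=\max\{|X_+|,|X_-|\}$. We claim that $|g|\le CwZ$ and
$$-\frac{s^2}w(X_++2X_-)-CwZ^2\ \le\ g\ \le\ \frac{s^2}w(2X_++X_-)+CwZ^2.\tag{10}$$

Suppose first that $Z\le1/20$. Then $|F_\pm-X_\pm|\le Z^2$ and $|F_\pm|<1/16$. Convexity gives $F(\pm w/2)\ge-F_\mp/2$. Compare with the chords over $[w/2,w]$ and $[-w,-w/2]$: every subgradient $\zeta$ of $F$ on $[-w/2,w/2]$ satisfies
$$-(F_++2F_-)/w\le\zeta\le(2F_++F_-)/w .$$
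In particular $s^2|\zeta|<w/4$. Since $|u|\le w/4$, the proximal objective has positive slope at $w/2$ and negative slope at $-w/2$. So $|u^+|\le w/2$, and $g=s^2\zeta$ for such a $\zeta$. Both claims follow.

Suppose next that $Z>1/20$. If $|u^+|\le w$, then $|g|\le2w\le40wZ$. If $u^+>w$, then (9) gives $0>g\ge-wZ$. The case $u^+<-w$ is symmetric. Thus $|g|\le40wZ$, and (10) follows from $Z\le20Z^2$ and $s^2/w\le w$.

Let $\bar h=h_a(w)+h_a(-w)$. Taking expectations with (8) gives $|\mathbb Eg|\le Cw\bar h$ and $\mathbb Eg^2\le Cw^2\bar h$. Since $\bar h\le2(w/s)^2H_a(s)$, this proves (4).

*Proof of (5).* For $|u|<3s$, the bound follows from (4) and $h_a(\pm s)\le H_a(s)$, after enlarging the constant. By symmetry, it remains to treat $u\ge3s$. Take $w=s$. If $u^+\ge s$, then (9) gives $g\ge sX_+$. Otherwise $g>2s\ge sX_+$. In both cases
$$g(u)\ge sX_+,\tag{11}$$
and so $\mathbb Eg\ge s\,h_a(s)$.

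*Proof of (6).* Let $g_0=g(0)$. By (4), $|\mathbb Eg_0|\le CsH_a(s)$ and $\mathbb Eg_0^2\le Cs^2H_a(s)$.

For $u\ge3s$, monotonicity of the proximal map and (11) give $-g_0\le u^+\le u-sX_+$. Hence $(u^+)^2\le(u-sX_+)^2+g_0^2$, and (8) yields (6). The case $u\le-3s$ is symmetric.

For $|u|<3s$, put $\Delta=g(u)-g_0$. Firm nonexpansiveness gives $\Delta^2\le u\Delta$. Therefore
$$(u^+)^2-u^2=-2u(\Delta+g_0)+(\Delta+g_0)^2\le2g_0^2-2ug_0 .$$
The expectation of the right side is at most $Cs^2H_a(s)$. Since $2s|u|h_a(\pm s)\le6s^2H_a(s)$, (6) follows. ∎

### Proof of Theorem 3

One step changes $\|e\|^2$ by $((u-g)^2-u^2)/d$. By (6) and Assumption 2,
$$\mathbb E\big[\|e_{t+1}\|^2\mid x_t\big]\le\|e_t\|^2-\frac{2s\,\mathcal I(s)}{Bd}\big(\|e_t\|-\rho\big),\qquad\rho=\tfrac12C_0B^2s.$$
Summing over $t$ gives
$$\frac1N\sum_{t<N}\mathbb E\|e_t\|\le\rho+\frac{Bd\|e_0\|^2}{2s\,\mathcal I(s)N}.\tag{12}$$

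We pass to the last iterate by coupling. Start an independent chain at $x^\star$, stop it at a uniformly random time in $\{0,\dots,m-1\}$, and call the result $x_0'$. Then drive $x_t'$ and $x_t$ with the same samples. Applying (12) to the chain started at $x^\star$, over $m+N$ steps, gives $\mathbb E\|x_t'-x^\star\|\le(1+N/m)\rho$ for $t\le N$.

Proximal maps are nonexpansive, so $\|x_N-x_N'\|\le\|x_t-x_t'\|$. By the triangle inequality, letting $m\to\infty$,
$$\mathbb E\|e_N\|\le\mathbb E\|e_t\|+2\rho\qquad(t\le N).$$
Take $t=0$ for the first bound. For the second, average over $t<N$ and use (12). ∎

### Proof of Corollary 4

Put $K'=140C_0B^2$ and $\rho_j=K'(j+2)^22^j\varepsilon$ for $j\ge-1$. Assume $N\ge BK'^2(J+2)^4d/\mathcal I(\varepsilon)$.

Suppose the stage with scale $s=2^j\varepsilon$, $j\ge0$, starts with error at most $\rho_j$. This holds for the first stage. By Theorem 3, the stage ends with expected error at most $2C_0B^2s$. So its final error exceeds $\rho_{j-1}$ with probability at most $4C_0B^2/(K'(j+1)^2)$. These probabilities sum to less than $0.05$.

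Outside these events, the stage with scale $\varepsilon$ ends with error at most $K'\varepsilon/2$. By Theorem 3, all later stages together add at most $\frac32C_0B^2\varepsilon\le K'\varepsilon/2$ to the expected error. The final error then exceeds $20K'\varepsilon$ with probability at most $0.05$. ∎

### Proof of Theorem 5

Set $K=16(C_0+3)B^2$. Fix a stage, and write $\mathcal I=\mathcal I(s)$ and $n=n_j$. We show that if $\|e_0\|_\Sigma\le Ks$, then $\|e_N\|_\Sigma\le Ks/2$ with probability at least $1-\delta_j$.

This proves the theorem. Indeed, the first stage satisfies the hypothesis, and each successful stage supplies it for the next. Moreover $\sum_j\delta_j=\delta$ and $\sum_jn_j/\delta_j=(\sum_j\sqrt{n_j})^2/\delta$.

Let $\tau$ be the smaller of $N$ and the first time at which $\|e_t\|_\Sigma>2Ks$. The one-step estimates below are for $t<\tau$, and $\mathbb E_t$ denotes expectation given the past.

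**Step 1: moments of the proximal step.** Define
$$m_t=\Sigma^{-1}\mathbb E_t[g_ta_t],\qquad\nu(a)=\frac{\|a\|^2}{\operatorname{tr}\Sigma}+\frac{\|a\|_{\Sigma^{-1}}^2}d .$$
In an eigenbasis of $\Sigma$, $\nu(a)$ is a combination of squares $\langle a,e\rangle^2$ with $\|e\|_\Sigma=1$. Its weights are nonnegative and sum to $2$. So Assumption 2(a) and Cauchy–Schwarz give $\mathbb E[\nu(a)\langle a,v\rangle^2]\le2B\|v\|_\Sigma^2$.

Choose $\hat e$ with $\|\hat e\|_\Sigma=1$ and $e_t=\|e_t\|_\Sigma\hat e$. In (4), we then have $1+|u|/s\le2K(1+|\langle a,\hat e\rangle|)$. Also $\|m_t\|_\Sigma=\sup_{\|e\|_\Sigma=1}\mathbb E_t[g_t\langle a_t,e\rangle]$. Any monomial of degree at most six in $|X|$ and $|Y|$ is at most $1+X^6+Y^6$. Hence (4) and Assumption 2(b) give, with $M=CK^4B\ge1$,
$$\|m_t\|_\Sigma\le Ms\mathcal I,\qquad\mathbb E_t[\nu g_t^2]\le Ms^2\mathcal I,\qquad\mathbb E_t[\nu r_t^2]\le4B\|v_t\|_\Sigma^2+\frac{2Ms^2\mathcal I}{D^2}.\tag{13}$$
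From (5) and Assumption 2(b,c),
$$\langle e_t,m_t\rangle_\Sigma\ge s\mathcal I\big(\|e_t\|_\Sigma/B-C_0Bs\big).\tag{14}$$
We take $A=4032B^2KM^4$.

**Step 2: the velocity stays small.** We use the potential of Jain et al. (2018),
$$Q_t=\|q_t\|^2+\mu\|y_t\|_{\Sigma^{-1}}^2 .$$
Drop the index $t$, and let $\tilde y=(1-\theta)y+\theta v=v+\frac{1-\theta}\theta(v-q)$. We have $\mathbb E_t[ra]=\Sigma(v+m/D)$, $\omega^2=\omega/(8B\operatorname{tr}\Sigma)$ and $\theta^2/\mu=\omega/(8Bd)$. Expanding the squares,
$$\begin{aligned}\mathbb E_tQ_{t+1}={}&\Big[\|v\|^2+\mu\|\tilde y\|_{\Sigma^{-1}}^2-2\theta\langle\tilde y,v\rangle\Big]-2\omega\|v\|_\Sigma^2\\&-\frac{2\omega}D\langle v,m\rangle_\Sigma-\frac{2\theta}D\langle\tilde y,m\rangle+\frac\omega{8B}\mathbb E_t[\nu r^2].\end{aligned}$$
The bracket is at most $(1-\theta)Q$, because
$$\mu\|\tilde y\|_{\Sigma^{-1}}^2\le(1-\theta)\mu\|y\|_{\Sigma^{-1}}^2+\theta\|v\|^2,\qquad2\theta\langle\tilde y,v\rangle\ge2\theta\|v\|^2+(1-\theta)(\|v\|^2-\|q\|^2).$$
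Since $\tilde y$ is a convex combination of $q$ and $y$, we also have $\mu\|\tilde y\|_{\Sigma^{-1}}^2\le Q$. By Young's inequality, the two terms containing $m$ sum to at most
$$\frac\omega2\|v\|_\Sigma^2+\theta Q+\Big(2\omega+\frac\theta\mu\Big)\frac{\|m\|_\Sigma^2}{D^2}.$$
Now use (13) and $\theta/\mu=\omega\sqrt{\kappa/d}\ge\omega$ to obtain
$$\mathbb E_tQ_{t+1}\le Q_t-\omega\|v_t\|_\Sigma^2+\omega\Gamma,\qquad\Gamma=\frac{3M^2s^2\mathcal I^2n}{dD^2}.\tag{15}$$
Our choices of $D$ and $N$ give
$$dN\Gamma\le48BKM^2s^2\delta_j/A.\tag{16}$$
By (15), $Q_{t\wedge\tau}+\omega\Gamma(N-t\wedge\tau)$ is a nonnegative supermartingale, and $Q_0=0$. The maximal inequality, and summation of (15), give
$$\mathbb P\Big(\max_{t\le\tau}Q_t\ge\lambda\Big)\le\frac{\omega N\Gamma}\lambda,\qquad\mathbb E\sum_{t<\tau}\|v_t\|_\Sigma^2\le N\Gamma.\tag{17}$$

**Step 3: the iterate follows a preconditioned recursion.** Let
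$$z_t=e_t+\frac{\Sigma^{-1}(q_t+y_t)}{\omega+\theta/\mu},\qquad\text{so that}\qquad\|z_t-e_t\|_\Sigma^2\le\frac{2\mu Q_t}{\theta^2}=\frac{16Bd\,Q_t}\omega .$$
By (3), the sum $q_t+y_t$ changes by exactly $-(\omega+\theta/\mu)r_ta_t$. Hence $z_{t+1}-z_t=v_t-r_t\Sigma^{-1}a_t$, which has conditional mean $-m_t/D$.

Put $\bar e_t=e_0-\sum_{k<t}m_k/D$. Then $W_t=z_t-\bar e_t$, stopped at $\tau$, is a martingale with $W_0=0$. By (13),
$$\mathbb E_t\|W_{t+1}-W_t\|_\Sigma^2\le d\,\mathbb E_t[\nu r_t^2]\le d\big(4B\|v_t\|_\Sigma^2+\Gamma\big).$$
So (17) gives $\mathbb E\|W_\tau\|_\Sigma^2\le5BdN\Gamma$.

Apply (17) to $\|z_t-e_t\|_\Sigma$ and Doob's inequality to $\|W_t\|_\Sigma$, each at the level $s/(2M)$. We obtain
$$\|e_t-\bar e_t\|_\Sigma\le s/M\quad\text{for all }t\le\tau,\tag{18}$$
except with probability $84M^2BdN\Gamma/s^2$. By (16), this probability is at most $\delta_j$.

**Step 4: contraction.** Assume (18). Since $D\ge M^2\mathcal I$, (13) and (14) give, for $t<\tau$,
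$$\|\bar e_{t+1}\|_\Sigma^2\le\|\bar e_t\|_\Sigma^2-\frac{2s\mathcal I}D\Big(\frac{\|\bar e_t\|_\Sigma}B-(C_0+3)Bs\Big),\qquad\|\bar e_{t+1}-\bar e_t\|_\Sigma\le s.$$
There are two cases.

- If $\|\bar e_t\|_\Sigma\ge Ks/8$, the squared norm falls by at least $Ks^2\mathcal I/(8BD)\ge K^2s^2/N$.
- If $\|\bar e_t\|_\Sigma<Ks/8$, then $\|\bar e_{t+1}\|_\Sigma\le Ks/4$.

Thus $\|\bar e_t\|_\Sigma\le Ks$ for all $t\le\tau$. By (18), $\|e_\tau\|_\Sigma\le2Ks$, and so $\tau=N$. If the first case occurs at all $N$ steps, then $\bar e_N=0$. Otherwise the second case occurs at some step, after which the norm never exceeds $Ks/4$. Therefore $\|e_N\|_\Sigma\le Ks/4+s\le Ks/2$. ∎

### Proof of Theorem 6

The quantities $h_a$ and $H_a$ are still defined at the fixed point $x^\star$. Draw the true parameter as
$$x=x^\star+\varepsilon d^{-1/2}\Sigma^{-1/2}\vartheta,\qquad\vartheta\sim\mathcal N(0,I_d).$$
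After $t$ samples, the posterior density of $\vartheta$ is $e^{-U}$, where $U$ is $1$-strongly convex with values in $(-\infty,\infty]$. The posterior means $\hat\vartheta_t$ form a martingale, so
$$\mathbb E\|\vartheta-\hat\vartheta_T\|^2=d-\sum_{t<T}\mathbb E\|\hat\vartheta_{t+1}-\hat\vartheta_t\|^2.\tag{19}$$
We show that each term of the sum is at most $CB\mathcal I(\varepsilon)$.

Condition on the past and on the next feature $a$. We may assume $a\ne0$. Let $\pi$ be the posterior density of $u=\langle a,x-x^\star\rangle$, obtained by integrating $e^{-U}$ over hyperplanes. It is log-concave. Where $\pi(u)>0$, put
$$Y(u)=\log\frac{\sup\pi}{\pi(u)},\qquad\psi(u)=\mathbb E[\vartheta\mid u]-\hat\vartheta_t .$$

**Step 1: the conditional means are close.** We use the tilting argument of Maurey (1991). By strong convexity, for all $\zeta,\vartheta,\vartheta'$,
$$-\tfrac12U(\vartheta)-\tfrac12U(\vartheta')+\tfrac12\langle\zeta,\vartheta-\vartheta'\rangle\le-U\big(\tfrac{\vartheta+\vartheta'}2\big)+\tfrac12\|\zeta\|^2 .$$
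Apply the Prékopa–Leindler inequality on the parallel hyperplanes indexed by $u$, $u'$ and $(u+u')/2$. For $d=1$ these are points, and no integration is needed. This gives
$$\Big(\pi(u)\,\mathbb E[e^{\langle\zeta,\vartheta\rangle}\mid u]\;\pi(u')\,\mathbb E[e^{-\langle\zeta,\vartheta\rangle}\mid u']\Big)^{1/2}\le e^{\|\zeta\|^2/2}\sup\pi .$$
Jensen's inequality, with $\zeta=(\psi(u)-\psi(u'))/2$, yields
$$\|\psi(u)-\psi(u')\|^2\le4Y(u)+4Y(u').$$

For a log-concave density on the line, $\pi(Y>y)\le e^{-y}$ (Lovász and Vempala, 2007). Indeed, the length $V(y)$ of $\{Y\le y\}$ is concave and nonnegative, hence subadditive. So
$$\pi(Y>y)=e^{-y}\sup\pi\int_0^\infty e^{-r}\big(V(r+y)-V(y)\big)dr\le e^{-y}\sup\pi\int_0^\infty e^{-r}V(r)\,dr=e^{-y}.$$
Averaging over $u'$ and using $\int\psi\,d\pi=0$, we obtain
$$\|\psi(u)\|^2\le4(1+Y(u)),\qquad\int(1+Y)^2d\pi\le5.\tag{20}$$

**Step 2: Hellinger distances.** We claim that
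$$h_a(u)\le2H_a(\varepsilon)G(u),\qquad G(u)=1+u^2/\varepsilon^2.\tag{21}$$
For $|u|\ge\varepsilon$, this follows from the definition of $H_a$. Let $u=\lambda\varepsilon$ with $0<\lambda<1$; negative $u$ is symmetric. With $F$ as in the proof of Lemma 2, the function $\chi(\alpha)=1-\mathbb Ee^{-\alpha F(\varepsilon)}$ is concave and nonnegative on $(0,1]$. Hence $\chi(\lambda/2)\le2\chi(1/2)$. Since $F(u)\le\lambda F(\varepsilon)$,
$$h_a(u)\le2\chi(\lambda/2)\le4\chi(1/2)=2h_a(\varepsilon).$$

**Step 3: the effect of one sample.** Let $p_u=p(\cdot\mid\gamma^\star+u)$ and $\bar p=\int p_u\,d\pi$. The label has density $\bar p$, and Bayes' rule gives
$$\hat\vartheta_{t+1}-\hat\vartheta_t=\frac1{\bar p(b)}\int\psi(u)\big(p_u(b)-\bar p(b)\big)d\pi(u).$$
Factor $p_u-\bar p=(\sqrt{p_u}-\sqrt{\bar p})(\sqrt{p_u}+\sqrt{\bar p})$, and note that $\int(\sqrt{p_u}+\sqrt{\bar p})^2d\pi\le4\bar p$. By Cauchy–Schwarz,
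$$\mathbb E_b\|\hat\vartheta_{t+1}-\hat\vartheta_t\|^2\le4\int\|\psi(u)\|^2\,\big\|\sqrt{p_u}-\sqrt{\bar p}\big\|_{L^2}^2\,d\pi(u).$$
Convexity of the squared Hellinger distance and the triangle inequality give
$$\big\|\sqrt{p_u}-\sqrt{\bar p}\big\|_{L^2}^2\le2h_a(u)+2\int h_a\,d\pi .$$
Combining these bounds with (20), (21), Cauchy–Schwarz and $G\ge1$,
$$\mathbb E_b\|\hat\vartheta_{t+1}-\hat\vartheta_t\|^2\le CH_a(\varepsilon)\int G^2d\pi .$$

Now fix $a$ and average over the past. The posterior averages to the prior, under which $u\sim\mathcal N(0,\varepsilon^2\|a\|_{\Sigma^{-1}}^2/d)$. Moreover, $\|a\|_{\Sigma^{-1}}^4/d^2$ is at most an average of terms $\langle a,e\rangle^4$ with $\|e\|_\Sigma=1$. By Assumption 2(b),
$$\mathbb E\|\hat\vartheta_{t+1}-\hat\vartheta_t\|^2\le C\,\mathbb E\Big[H_a(\varepsilon)\Big(1+\frac{\|a\|_{\Sigma^{-1}}^4}{d^2}\Big)\Big]\le CB\mathcal I(\varepsilon).$$

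**Step 4: conclusion.** For small enough $c$, (19) shows that every estimator has Bayes risk at least $\varepsilon^2/2$ in squared $\Sigma$-norm.

Let $\tilde x$ be the $\Sigma$-projection of $\hat x$ onto the ball of radius $10\varepsilon$ around $x^\star$. Let $\rho=\|x-x^\star\|_\Sigma$, so that $\mathbb E\rho^4\le3\varepsilon^4$.

- If $\rho>10\varepsilon$, the squared error of $\tilde x$ is at most $4\rho^2\le\rho^4/(25\varepsilon^2)$.
- If $\rho\le10\varepsilon$, its error is at most $\min\{\|\hat x-x\|_\Sigma,20\varepsilon\}$.

Therefore
$$\tfrac12\le\tfrac3{25}+\tfrac14+400\,\mathbb P\big(\rho\le10\varepsilon,\ \|\hat x-x\|_\Sigma>\varepsilon/2\big).$$
This probability exceeds $1/4000$, so some $x$ in the ball has the required property. ∎

## C. Proofs for Section 5

### Proof of Corollary 7

Assumption 1 is immediate, and $h_a(w)=h(|w|)$. The function
$$1-h(s)/2=\int\sqrt{\varphi(r)\varphi(r-s)}\,dr$$
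is even, log-concave and equal to $1$ at $s=0$. So $h$ is nondecreasing on $[0,\infty)$, and $1-h(ks)/2\le(1-h(s)/2)^k$ for $k\ge1$. Also, the triangle inequality gives $h(ks)\le\lceil k\rceil^2h(s)$. Together,
$$\tfrac12\min\{1,k\,h(s)\}\le h(ks)\le4k^2h(s)\qquad(k\ge1).\tag{22}$$

In particular $H_a(s)\le4h(s)$. For $u=\langle a,e\rangle$ with $\|e\|_\Sigma=1$, Hölder's inequality gives $1\le\mathbb Eu^4\le\mathbb Eu^6\le B/8$ and $\mathbb E|u|\ge(\mathbb Eu^4)^{-1/2}$. Hence Assumption 2 holds at every accuracy and every $x^\star$, with $\mathcal I=h$.

Apply Theorem 5 at accuracy $\varepsilon'=\varepsilon/K$. By the left inequality in (22) and $d\le\kappa$,
$$\sum_{j<J}\sqrt{n_j}\le C\sqrt{d/h(\varepsilon')}+CJ(\kappa d)^{1/4}.$$
By the right inequality, $h(\varepsilon')\ge h(\varepsilon)/(4K^2)$. The upper bound now follows from the first inequality in (7).

For the lower bound, apply Theorem 6 with center $x_0$ and accuracy $2\varepsilon$, and use $h(2\varepsilon)\le4h(\varepsilon)$. ∎

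### Proof of Proposition 8

The loss $e^\gamma-b\gamma$ is convex, so Assumption 1 holds. The Poisson Hellinger distance is
$$h_a(w)=2\Big(1-\exp\big(-\tfrac12e^{\gamma^\star}(e^{w/2}-1)^2\big)\Big).$$
Let $S=\min\{1,s^2(1+e^{\gamma^\star})\}$, so that $\mathcal I(s)=\mathbb ES\ge\varepsilon^2$ for $s\ge\varepsilon$. The variable $u$ in Assumption 2 is standard normal, so (a) holds.

For (b), we have $h_a(w)\le e^{\gamma^\star}w^2$ when $|w|\le1$, and $h_a\le2$ always. Thus $H_a(s)\le2S$. With $L^2=C\log(1/\varepsilon)$,
$$\mathbb E[H_a(s)(1+u^6)]\le2(1+L^6)\mathcal I(s)+2\,\mathbb E\big[u^6\mathbf 1_{|u|>L}\big]\le C\log^3(1/\varepsilon)\,\mathcal I(s).$$

For (c), write $\gamma^\star=\|x^\star\|_\Sigma\,\zeta$ and $u=\lambda\zeta+\sqrt{1-\lambda^2}\,\zeta'$, with $\zeta,\zeta'$ independent standard normals. On $\{\zeta\ge1\}$,
$$\mathbb E[\,|u|\mid\zeta]\ge\max\Big\{|\lambda|,\sqrt{2(1-\lambda^2)/\pi}\Big\}\ge\tfrac12 .$$
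On the same event $\gamma^\star\ge0$. Since $(e^{\pm s/2}-1)^2\ge c\min\{1,s^2\}$, this gives $h_a(\pm s)\ge cS$. Finally, $S$ is nondecreasing in $\zeta$, so $\mathbb E[S\mathbf 1_{\zeta\ge1}]\ge\mathbb P(\zeta\ge1)\,\mathcal I(s)$. This proves (c). ∎
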